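\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\spr}{spread}

\title{An exact criterion for the termination of Nielsen transformations on extended word equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An extended word equation is a constant-free word equation together with the relative order of its variable boundaries. Przybocki and Barrett showed that a coherent extended word equation of size $N$ with an acyclic cut graph terminates within $2^N$ coherent extended Nielsen transformations. We prove that a coherent extended word equation is (strongly) terminating if and only if its cut graph has no \emph{essential} cycle. Every terminating equation stops within $\frac12N^2 4^{N/5}$ transformations, and the base $4^{1/5}$ is optimal. Termination is coNP-complete, and for staggered equations it is decidable in polynomial time.
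\end{abstract}

\tableofcontents

\section{Introduction}

A \emph{word equation} is a pair $(U_1,U_2)$ of words. In this paper both words consist of variables only. A \emph{solution} is a homomorphism $S$ into a free monoid with $S(U_1)=S(U_2)$. A \emph{Nielsen transformation} guesses how the lengths of the two leading variables compare, makes the corresponding substitution, and cancels the first symbol of each side.

\begin{example}
The equation $(XY,ZX)$ is solved by $S(X)=\mathtt{aba}$, $S(Y)=\mathtt{ba}$, $S(Z)=\mathtt{ab}$. If we guess that $X$ is longer than $Z$, we substitute $ZX$ for $X$ and cancel $Z$. The result is $(XY,ZX)$ again, so this guess can be repeated forever.
\end{example}

String solvers apply Nielsen transformations while also tracking lengths, so it matters when the process stops. Termination and decidability results are known for fragments such as chain-free constraints~\cite{chainfree} and certain quadratic equations~\cite{linmaj}. A recent preprint of Gambhir~\cite{gambhir} shows that satisfiability with unrestricted length constraints is undecidable.

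The closest earlier work is that of Przybocki and Barrett~\cite{pb}, whose model we use. They record length information as an order on the boundaries of the variable occurrences, and they attach a \emph{cut graph} to the resulting \emph{extended word equation}. Their main theorem \cite[Theorem~6.1]{pb} says that a coherent equation with an acyclic cut graph terminates within $2^N$ steps, where $N=|U_1|+|U_2|$. Acyclicity is not necessary in general, though they prove it necessary for hereditarily staggered equations \cite[Theorem~7.3]{pb}. They ask for an exact criterion and conjecture that termination is decidable \cite[Section~9]{pb}.

Theorem~\ref{thm-main} gives an exact criterion for all coherent extended word equations: termination fails precisely when the cut graph has a cycle of a kind that we call essential. The same theorem bounds the number of steps of every terminating equation by $\frac12N^24^{N/5}=O(1.32^N)$. By Proposition~\ref{prop-sharp}, the base $4^{1/5}$ cannot be lowered, even for acyclic cut graphs. Theorem~\ref{thm-conp} shows that termination is coNP-complete, which in particular confirms the conjecture. Theorem~\ref{thm-staggered} gives a polynomial-time test for staggered equations, with no hereditary assumption.

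The central quantity is the largest number $c(L)$ of distinct letters in a solution with lengths $L$. We show that termination is equivalent to superadditivity of $c$. The main step expresses $c$, in the absence of essential cycles, through the extreme monomials of the minors of a Jacobian matrix.

Several tools are borrowed. Principal solutions are due to Lentin~\cite{lentin}, and graphs of positions are standard (see, e.g., \cite{pr}). The Jacobian comes from Fox's calculus~\cite{fox}. Essentially the same polynomial encoding, including the study of extreme monomials of minors, was applied to independent systems of word equations by Saarela~\cite{saarela} and by Holub and \v{Z}emli\v{c}ka~\cite{hz}. Our formula for $c$ is analogous to McMullen's Alexander norm~\cite{mcmullen}.

\section{Preliminaries}

We first recall the definitions of \cite{pb}. Let $(U_1,U_2)$ be a word equation over a finite set of variables $\X$. A \emph{boundary} is a pair $b=(i,j)$ with $i\in\{1,2\}$ and $1\le j\le |U_i|$. It stands for the $j$th variable occurrence of $U_i$, and also for the right end of that occurrence. Write $U_b$ for its variable and $b^-=(i,j-1)$. We extend each $L\in\R^\X$ additively to words and to sets of variables, and define linear forms
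\[
e_b(L)=L(U_{i,1}\cdots U_{i,j}),\qquad s_b(L)=e_b(L)-L(U_b).
\]
They give the end and the start of the occurrence.

A \emph{boundary order} is a strict weak order $<$ on the boundaries that orders each side from left to right and ties the two last boundaries. We write $\approx$ for a tie and $\lesssim$ for ``less or tied''. By convention, $(1,0)\approx(2,0)$ lie below all boundaries. The triple $(U_1,U_2,<)$ is an \emph{extended word equation}. A vector $L$ with positive entries \emph{induces} $<$ if
\[
b<b'\iff e_b(L)<e_{b'}(L)
\]
for all boundaries $b,b'$. The equation is \emph{coherent} if some positive integer vector induces $<$.

Suppose the equation is coherent and its sides begin with $X$ and $Y$, respectively. Let $T$ be the following substitution:
\begin{enumerate}[label=\Roman*.]
\item $Y\mapsto X$ if $(1,1)\approx(2,1)$;
\item $X\mapsto YX$ if $(1,1)>(2,1)$;
\item $Y\mapsto XY$ if $(1,1)<(2,1)$.
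\end{enumerate}
In cases II and III, coherence gives $X\ne Y$. Let $U_i'$ be $T(U_i)$ with its first symbol cancelled. The boundary at the end of a prefix $w$ \emph{survives} as the boundary at the end of $T(w)$, unless $T(w)$ is just the cancelled symbol. Thus exactly the $<$-minimal boundaries fail to survive. A \emph{coherent extended Nielsen transformation}, or \emph{step}, passes to any coherent $(U_1',U_2',<')$ such that $<'$ agrees with $<$ on the survivors. In case I with $X\neq Y$ we remove $Y$ from the set of variables. All other variables are kept, even if they no longer occur.

An equation is \emph{terminating} if no infinite sequence of steps starts from it. This is the strong termination of \cite{pb}.

A boundary $b$ \emph{cuts} $b'$ if $b\ne b'$, $b^-<b'$ and $b'^-<b$. Such boundaries lie on opposite sides. In a coherent equation, $b$ \emph{mirrors} $b'$ if $U_b=U_{b'}$ and $b\not\approx b'$. The \emph{cut graph} has an edge from $b$ to $b''$ whenever $b$ cuts a boundary that mirrors $b''$.

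From now on, $E=(U_1,U_2,<)$ is coherent with nonempty sides, $\X$ is the set of variables occurring in it, $n=|\X|$, and $N=|U_1|+|U_2|$. Splitting both sides at their ties divides $E$ into \emph{blocks} $(u,v)$. If there is only one block, $E$ is \emph{staggered}. Put
\begin{align*}
V&=\{L\in\R^\X \mid L(u)=L(v)\text{ for every block }(u,v)\},\qquad r=\dim V,\\
C&=\{L\in\R_{\ge0}^\X\mid e_b(L)\le e_{b'}(L)\text{ whenever }b\lesssim b'\}.
\end{align*}
Let $C^\circ$ be the set of positive vectors inducing $<$. It is a nonempty open subset of $V$, its closure is $C$, and $C+C^\circ\subseteq C^\circ$.

\begin{definition}
A \emph{length function} is a nonzero integer vector in $C$. It is \emph{strict} if it lies in $C^\circ$.
\end{definition}

\noindent
The strict length functions span $V$.

\section{The position graph}

Let $L$ be a length function. A \emph{cell} is a pair $(X,q)$ with $X\in\X$ and $q$ an integer satisfying $0\le q<L(X)$. A \emph{position} is an integer $p$ with $0\le p<L(U_1)$. We say that $p$ \emph{lies in} $b$ if $s_b(L)\le p<e_b(L)$, and then $b$ \emph{carries} the cell $(U_b,p-s_b(L))$ at $p$. Each position lies in exactly one occurrence on each side.

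\begin{definition}
The \emph{position graph} $\Gamma(L)$ is the undirected multigraph on the cells that has, for each position $p$, an edge joining the two cells carried at $p$. Let $c(L)$ be its number of components, and call $L$ \emph{connected} if $c(L)=1$. For a component $K$, let $L_K(X)$ be the number of cells of $X$ in $K$. The vectors $L_K$ are the \emph{parts} of $L$.
\end{definition}

A solution $S$ \emph{has lengths $L$} if $|S(X)|=L(X)$ for all $X$. Such a solution is the same thing as a labeling of the cells by letters that is constant on components. Hence $c(L)$ is the largest number of letters it can use.

\begin{lemma}\label{lem-parts}
Every part of $L$ is a connected length function, and $L=\sum_KL_K$. For each integer $m\ge1$, the graph $\Gamma(mL)$ consists of $m$ disjoint copies of $\Gamma(L)$, and $mL$ has the same parts as $L$.
\end{lemma}
\begin{proof}
The number $e_b(L_K)$ counts the positions below $e_b(L)$ that are edges of $K$. This is a nondecreasing function of $e_b(L)$, so $L_K\in C$. Renumbering the cells and positions of $K$ in increasing order identifies $K$ with $\Gamma(L_K)$. The formula for $L$ is immediate. Finally, for each $0\le i<m$, the cells $(X,mq+i)$ and the positions $mp+i$ form a copy of $\Gamma(L)$ in $\Gamma(mL)$.
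\end{proof}

\subsection{Runs and principal solutions}

Consider a substitution $T$ as above, with cancelled symbol $Z$. If $L=L'\circ T$, then
\begin{equation}\label{eq-shift}
e_b(L)=\begin{cases}L'(Z)+e_{b'}(L')&\text{if $b$ survives as $b'$,}\\ L'(Z)&\text{if $b$ does not survive.}\end{cases}
\end{equation}
A strict length function $L$ equals $L'\circ T$ for a unique positive integer vector $L'$. By \eqref{eq-shift}, the order induced by $L'$ defines a step (compare \cite[Proposition~8.1]{pb}). Since $L'(U_1')<L(U_1)$, repeating this leads to the empty equation. We call this sequence of steps the \emph{run} of $L$.

\begin{lemma}\label{lem-run}
Every finite sequence of steps from $E$ is an initial segment of the run of some strict length function.
\end{lemma}
\begin{proof}
Choose a positive integer vector inducing the last order, and pull it back through the substitutions. By \eqref{eq-shift}, if $L'$ induces the order after a step, then $L'\circ T$ induces the order before it.
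\end{proof}

Let $A$ be the set of variables left at the end of the run of $L$, and let $\lambda$ be the final vector. We regard the elements of $A$ as new letters. The composite $\theta:\X^*\to A^*$ of the substitutions is the \emph{principal solution} of $L$. It erases no variable and satisfies $L=\lambda\circ\theta$. For $a\in A$, let $L_a(X)$ be the number of occurrences of $a$ in $\theta(X)$. The following facts are essentially classical \cite{lentin,hz}.

\begin{lemma}\label{lem-principal}
Let $\theta$ be the principal solution of a strict length function $L$.
\begin{enumerate}[label=(\roman*)]
\item We have $\theta(u)=\theta(v)$ for every block $(u,v)$, and the run has at most $|\theta(U_1)|$ steps.
\item Every $a\in A$ is the first letter of some $\theta(X)$ and the last letter of some $\theta(X')$.
\item The map $\Z^\X\to\Z^A$ induced by $\theta$ is onto. In particular, the vectors $L_a$ are linearly independent.
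\item The parts of $L$ are exactly the vectors $L_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\theta=\theta'\circ T$, where $T$ belongs to the first step and $Z$ is the cancelled symbol. We use induction on the length of the run.

(i) We have $\theta(U_i)=\theta'(Z)\theta'(U_i')$. This gives $\theta(U_1)=\theta(U_2)$ and the bound on the number of steps. Since $\lambda$ is positive, prefixes of this word with the same $\lambda$-length coincide. Hence the equality splits into blocks.

(ii) In case I, $\theta$ and $\theta'$ have the same set of images of variables. In case II, the only change is $\theta(X)=\theta'(Y)\theta'(X)$, so only the first letter of $\theta'(X)$ could be lost. Now $U_1'$ begins with $X$. The word $U_2'$ is nonempty and is an image under $T$, so it begins with some $X'\ne X$. Therefore $\theta'(X)$ has the same first letter as $\theta'(X')=\theta(X')$. Case III is symmetric.

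(iii) Each substitution induces a surjection of free abelian groups.

(iv) Comparing the values of the two leading variables shows that the solutions with lengths $L$ are exactly the maps $S'\circ T$, where $S'$ solves $(U_1',U_2')$ with lengths $L'$. So they are exactly the maps $g\circ\theta$ with $|g(a)|=\lambda(a)$ for all $a$. Choose such a $g$ for which all letters in all the words $g(a)$ are distinct. Two cells get the same letter under $g\circ\theta$ if and only if they do so under every solution with lengths $L$, that is, if and only if they lie in one component. Each letter of $g(a)$ labels $L_a(X)$ cells of $X$, and $L_a\neq0$.
\end{proof}

\section{Essential cycles}

We record a cycle of the cut graph together with its intermediate boundaries. It is then a sequence $b_1,b_1',\dots,b_m,b_m'$ in which $b_k$ cuts $b_k'$ and $b_k'$ mirrors $b_{k+1}$, with indices modulo $m$. As in \cite{pb}, repetitions are allowed.

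\begin{definition}
The \emph{drift} of such a cycle is the linear form $\sum_k(s_{b_k}-s_{b_k'})$, restricted to $V$. A length function $L$ \emph{realizes} the cycle if there are positions $p_k$ lying in both $b_k$ and $b_k'$ such that
\[
p_k-s_{b_k'}(L)=p_{k+1}-s_{b_{k+1}}(L)\quad\text{for all }k.
\]
The cycle is \emph{essential} if some length function realizes it and its drift is not the zero form.
\end{definition}

Summing these equations shows that the drift vanishes at any $L$ that realizes the cycle. Thus an essential cycle closes up for some lengths but not for all. The next example shows that neither condition implies the other.

\begin{example}\label{ex-cycles}
Give both equations below the order $(2,1)<(1,1)<(2,2)<(1,2)$.

In $(XXY,ZWZ)$, the cycle $(1,1),(2,1),(2,3),(1,2)$ has drift $L(ZW)-L(X)$, which is positive on $C^\circ$. It is realized by $L(X)=L(Z)=1$, $L(Y)=L(W)=0$. Hence it is essential.

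In $(XXY,YZZ)$, the cone $C$ is given by $0\le L(Y)\le L(X)=L(Z)$. The cycle $(1,1),(2,2),(2,3),(1,2)$ is realized by $L(X)=L(Z)=1$, $L(Y)=0$, but its drift is zero. The cycle
\[
(2,2),(1,1),(1,2),(2,2),(2,3),(1,2),(1,1),(2,1),(1,3),(2,3)
\]
has drift $2L(X)$, so no length function realizes it.
\end{example}

Walks in $\Gamma(L)$ also have a drift. Crossing an edge from the cell carried by $b$ to the cell carried by $b'$ contributes $s_b-s_{b'}$, restricted to $V$, and we add these contributions along the walk.

\begin{lemma}\label{lem-cycle}
The cut graph has an essential cycle if and only if $\Gamma(L)$ has a closed walk of nonzero drift for some length function $L$.
\end{lemma}
\begin{proof}
The positions realizing a cycle form a closed walk with the same drift.

Conversely, take a shortest closed walk of nonzero drift in $\Gamma(L)$. It does not split into shorter closed walks, and it is not an edge followed by its reverse. So it uses no edge twice. Suppose it has $m$ edges and crosses the $k$th edge $p_k$ from $b_k$ to $b_k'$. Since $s_{b_k}(L)\le p_k<e_{b_k'}(L)$ and $L\in C$, we have $b_k^-<b_k'$. The same holds with the two roles exchanged, so $b_k$ cuts $b_k'$.

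The occurrences $b_k'$ and $b_{k+1}$ carry the same cell at $p_k$ and $p_{k+1}$, so they have the same variable. If they were tied, then $s_{b_k'}=s_{b_{k+1}}$ on $V$, and hence $p_k=p_{k+1}$. This would force $m=1$ and make the drift zero. So $b_k'$ mirrors $b_{k+1}$, and we have an essential cycle.
\end{proof}

\section{A necessary and sufficient condition for termination}

Here is the main result.

\begin{theorem}\label{thm-main}
For a coherent extended word equation $E$ with nonempty sides and size $N$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $E$ is terminating.
\item The cut graph of $E$ has no essential cycle.
\item $c(L+L')\ge c(L)+c(L')$ for all length functions $L$ and $L'$.
\item Every entry of every connected length function is at most $4^{N/5}$.
\item There are only finitely many connected length functions.
\end{enumerate}
When they hold, every sequence of steps from $E$ has length at most $\frac12N^24^{N/5}$.
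\end{theorem}

We prove the implications in cyclic order. Perturbing the lengths unwinds an essential cycle into arbitrarily large components. If there is no essential cycle, perturbation preserves components instead, and this lets us construct principal solutions with $r$ letters. For these, $c$ has an algebraic formula that is visibly superadditive. Superadditivity then bounds connected length functions in terms of the extreme rays of $C$.

\subsection{Perturbing a length function}

\begin{lemma}\label{lem-perturb}
Let $L$ be a length function and $D$ a strict length function. For integers $M\ge1$, let $L^M$ be the strict length function $2ML+D$.
\begin{enumerate}[label=(\roman*)]
\item If a closed walk in $\Gamma(L)$ has drift $\delta$ with $\delta(D)\ne0$, then the components of the graphs $\Gamma(L^M)$ have unbounded size.
\item If all closed walks in $\Gamma(L)$ have zero drift, then for large $M$ every part of $L$ is a part of $L^M$.
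\end{enumerate}
\end{lemma}
\begin{proof}
For a cell $v=(X,q)$ of $L$ and an integer $z$ with $|z|<M$, put $v[z]=(X,2Mq+M+z)$. These are distinct cells of $L^M$. Suppose that, under $L$, the opposite occurrences $b$ and $b'$ carry $v$ and $v'$ at $p$. Under $L^M$, the occurrence $b$ carries $v[z]$ at the position $2Mp+M+z+s_b(D)$. At that position $b'$ carries $v'[z']$, where
\[
z'=z+s_b(D)-s_{b'}(D),
\]
provided that $|z'|<M$. So, for large $M$, a given walk from $v$ to $w$ with drift $\delta$ lifts to a walk from $v[0]$ to $w[\delta(D)]$.

For (i), go around the closed walk $k$ times. For large $M$, the lift visits at least $k+1$ distinct cells.

For (ii), fix a cell $v_0$ in a component $K$. For $v\in K$, let $z(v)$ be the drift of any walk from $v_0$ to $v$, evaluated at $D$. This does not depend on the walk. For large $M$, the cells $v[z(v)]$ with $v\in K$ form a connected set. Every edge at a cell of $X$ comes from an occurrence of $X$, so the computation above accounts for all their neighbors. Hence they form a component, whose part is $L_K$.
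\end{proof}

By Lemmas~\ref{lem-parts} and \ref{lem-principal}, the vectors $L_a$ of a principal solution are linearly independent elements of $V$. We say that the principal solution has \emph{full rank} if they form a basis of $V$.

\begin{lemma}\label{lem-full}
Suppose there is no essential cycle. For every length function $L$, there is a principal solution of full rank whose vectors $L_a$ include all parts of $L$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem-cycle} and \ref{lem-perturb}(ii), some strict length function has all parts of $L$ among its parts. Choose such a function $P$ with as many distinct parts as possible. There are at most $r$ of them. If they do not span $V$, take a strict $D$ outside their span. For large $M$, the strict length function $2MP+D$ has all the parts of $P$. It lies outside their span, so it has a further part. This contradicts the choice of $P$. Hence the principal solution of $P$ is as required.
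\end{proof}

\subsection{A formula for the number of components}

Let $[X]$ be the form $L\mapsto L(X)$ on $V$, and let $H$ be the additive group generated by these forms. It is free abelian of finite rank. Its group ring $R=\Z[H]$ is therefore a ring of Laurent polynomials. We write its monomials as $t^h$ with $h\in H$. The ring $R$ is a domain, and its units are the elements $\pm t^h$.

Suppose each symbol $Y$ of an alphabet has a weight $[Y]\in H$, extended additively to words. The \emph{Fox derivative} of a word $w$ is
\[
\partial_Yw=\sum_{w=w'Yw''}t^{[w']}.
\]
If a homomorphism $\sigma$ preserves weights, then grouping the occurrences of $Z$ in $\sigma(w)$ by the symbol of $w$ they come from gives the chain rule
\begin{equation}\label{eq-chain}
\partial_Z\sigma(w)=\sum_Y\partial_Yw\cdot\partial_Z\sigma(Y).
\end{equation}
The \emph{Jacobian} of $\sigma$ is the matrix with entry $\partial_Z\sigma(Y)$ in row $Y$ and column $Z$. Let $F$ be the matrix over $R$ with one row $(\partial_Xu-\partial_Xv)_{X\in\X}$ for each block $(u,v)$.

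Now let $\theta$ be a principal solution of full rank. Let $([a])_{a\in A}$ be the basis of linear forms on $V$ dual to $(L_a)_{a\in A}$, and put
\[
\varphi_\theta=\sum_{a\in A}[a].
\]
So $\varphi_\theta$ is the linear form that equals $1$ on every $L_a$. We have $[X]=\sum_aL_a(X)[a]$, and Lemma~\ref{lem-principal}(iii) then shows that the forms $[a]$ are a basis of $H$. With these weights on $A$, the map $\theta$ preserves weights. Let $J$ be its Jacobian, an $n\times r$ matrix.

\begin{lemma}\label{lem-kernel}
The matrix $J$ has a left inverse over $R$, and its columns are a basis of the $R$-module $\{x\in R^\X\mid Fx=0\}$.
\end{lemma}
\begin{proof}
At each stage of the run, give a variable the weight of its image under the remaining substitutions. By \eqref{eq-chain}, $J$ is the product of the Jacobians of the substitutions. In case I, the Jacobian is an identity matrix with at most one extra row. In cases II and III, it is square and its determinant is a monomial. So each factor has a left inverse over $R$, and hence so does $J$.

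Lemma~\ref{lem-principal}(i) and \eqref{eq-chain} give $FJ=0$. Sending every monomial to $1$ turns $F$ into the matrix of the equations defining $V$, which has rank $n-r$. Thus $F$ has rank at least $n-r$ over the fraction field of $R$. Over that field, the $r$ independent columns of $J$ therefore span the kernel of $F$. Finally, if $x=Jy$ has entries in $R$, then applying the left inverse shows that $y$ does too.
\end{proof}

For nonzero $f\in R$ and $L\in V$, let $\lo_Lf$ and $\hi_Lf$ be the least and the greatest value of $h(L)$ over the monomials $t^h$ of $f$. For a set $I$ of $r$ variables, let $J_I$ be the square submatrix of $J$ with rows $I$. Define
\begin{equation}\label{eq-psi}
\psi(L)=\min_I\,\lo_L\det J_I+\min_I\,\bigl(L(I)-\hi_L\det J_I\bigr).
\end{equation}
Here and below, zero polynomials are omitted from minima and maxima. As a sum of two minima of linear forms, $\psi$ is continuous, concave and superadditive on $V$.

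\begin{lemma}\label{lem-psi}
The function $\psi$ is the same for all principal solutions $\theta$ of full rank. For each of them, $\psi=\varphi_\theta$ on the cone of nonnegative combinations of the vectors $L_a$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem-kernel}, the Jacobian of any other principal solution of full rank is $JG$ for some matrix $G$ invertible over $R$. Then $\det G=\pm t^h$ for some $h$, and every maximal minor is multiplied by this same unit. The first term of \eqref{eq-psi} changes by $h(L)$ and the second by $-h(L)$. So $\psi$ is unchanged.

Now let $L$ lie in the stated cone, so that $[a](L)\ge0$ for all $a$. The entries of $J$ are polynomials in the $t^{[a]}$, so $\lo_L\det J_I\ge0$. The constant term of $J_{X,a}$ is $1$ if $\theta(X)$ begins with $a$, and $0$ otherwise. By Lemma~\ref{lem-principal}(ii), the constant terms of some $J_I$ form a permutation matrix. Its determinant has constant term $\pm1$, so the first term of \eqref{eq-psi} is $0$.

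For the second term, consider the matrix
\[
\widetilde J_{X,a}=t^{[a]-[X]}J_{X,a}=\sum_{\theta(X)=w'aw''}t^{-[w'']}.
\]
Its entries are polynomials in the $t^{-[a]}$, and their constant terms record last letters. The same argument gives $\max_I\hi_L\det\widetilde J_I=0$. Since
\[
L(I)-\hi_L\det J_I=\varphi_\theta(L)-\hi_L\det\widetilde J_I,
\]
the second term of \eqref{eq-psi} is $\varphi_\theta(L)$.
\end{proof}

\begin{lemma}\label{lem-formula}
If there is no essential cycle, then a principal solution of full rank exists, and $c(L)=\psi(L)$ for every length function $L$.
\end{lemma}
\begin{proof}
Given $L$, take $\theta$ from Lemma~\ref{lem-full}. Then $L$ is a sum of $c(L)$ vectors of the form $L_a$, with repetitions allowed. By Lemma~\ref{lem-psi}, $\psi(L)=\varphi_\theta(L)=c(L)$.
\end{proof}

\subsection{Bounding the number of steps}

The determinant estimate in the next proof is the integer case of an inequality of Schinzel~\cite{schinzel}.

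\begin{lemma}\label{lem-ray}
Every extreme ray of $C$ contains a length function whose entries are at most $4^{N/5}$.
\end{lemma}
\begin{proof}
Let $\rho$ span the ray. The line through $\rho$ is cut out by those defining inequalities of $C$ that are equalities at $\rho$. These say that $L(X)=0$ when $\rho(X)=0$, and that $e_b(L)=e_{b'}(L)$ when $e_b(\rho)=e_{b'}(\rho)$.

Delete the variables with $\rho(X)=0$, leaving $n'$ variables. Split the two sides wherever they have prefixes of equal $\rho$-length. This gives pairs $(u_j,v_j)$ of nonempty words whose sizes $N_j=|u_j|+|v_j|$ sum to at most $N$. In the remaining variables, the line is defined by the equations $L(u_j)=L(v_j)$. Keep $n'-1$ independent ones. By Cramer's rule, the line is spanned by the vector of signed maximal minors of their matrix.

Row $j$ of this matrix is a sum of $\max(|u_j|,|v_j|)\le N_j-1$ rows, each having at most one entry $1$, at most one entry $-1$, and zeros elsewhere. A square matrix with rows of this kind is a submatrix of the incidence matrix of a digraph, so its determinant is $0$ or $\pm1$. By multilinearity, each minor has absolute value at most $\prod_j(N_j-1)$. Finally, $x-1\le4^{x/5}$ for every integer $x\ge2$: check $x\le5$ directly, and use $x/(x-1)\le5/4<4^{1/5}$ for $x\ge5$. So the product is at most $4^{N/5}$.
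\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
(a)$\Rightarrow$(b). Each equation admits finitely many steps, so by K\H{o}nig's lemma there are finitely many sequences of steps from $E$. Hence there are finitely many principal solutions. By Lemma~\ref{lem-principal}(iv), the components of $\Gamma(L)$ have bounded size as $L$ ranges over the strict length functions. If an essential cycle had drift $\delta$, we could choose a strict $D$ with $\delta(D)\neq0$, and Lemma~\ref{lem-perturb}(i) would contradict this bound.

(b)$\Rightarrow$(c). By Lemma~\ref{lem-formula}, $c$ agrees with the superadditive function $\psi$.

(c)$\Rightarrow$(d). Let $L$ be connected, and let $\rho_i$ be the vectors given by Lemma~\ref{lem-ray}. They generate the pointed rational cone $C$, so $mL=\sum_im_i\rho_i$ for some integers $m\ge1$ and $m_i\ge0$. By Lemma~\ref{lem-parts} and (c),
\[
m=c(mL)\ge\sum_im_i\,c(\rho_i)\ge\sum_im_i.
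\]
Hence $L(X)\le\max_i\rho_i(X)\le4^{N/5}$ for every $X$.

(d)$\Rightarrow$(e) is immediate.

(e)$\Rightarrow$(a). By Lemmas~\ref{lem-run} and \ref{lem-principal}, each finite sequence of steps has length at most
\begin{equation}\label{eq-steps}
|\theta(U_1)|=\sum_{a\in A}L_a(U_1)=\sum_{a\in A}L_a(U_2)
\end{equation}
for some principal solution $\theta$. Here $|A|\le N$ and each $L_a$ is connected, so (e) gives a uniform bound.

One of the two sides has at most $N/2$ symbols. Thus (d) bounds \eqref{eq-steps} by $N\cdot\frac N2\cdot4^{N/5}$.
\end{proof}

\begin{proposition}\label{prop-sharp}
For every positive multiple $N$ of $5$, some coherent extended word equation of size $N$ has an acyclic cut graph, a connected length function with an entry $4^{N/5}$, and a run of at least $4^{N/5}$ steps.
\end{proposition}
\begin{proof}
Let $N=5k$, and take the blocks $(X_i,X_{i-1}^4)$ for $i=1,\dots,k$, in this order. In the cut graph, an edge from side 2 of block $i$ ends on side 2 of block $i+1$. An edge from side 1 of block $i$ ends on side 2 of block $i$ or on side 1 of block $i-1$. So there is no cycle.

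Every length function is a multiple of the one with $L(X_i)=4^i$, which is therefore connected. By induction on $i$, when its run reaches block $i$, side 2 of that block has become a power of a single variable of length $1$. Each step thus lowers the length of the sides by exactly $1$, and the run has $L(U_1)\ge4^k$ steps.
\end{proof}

\section{The complexity of termination}

\begin{theorem}\label{thm-conp}
Deciding whether a coherent extended word equation is terminating is coNP-complete.
\end{theorem}

For membership, we show that a failure of condition (d) is witnessed by a length function with polynomially many bits. For hardness, we encode a search for a directed cycle that avoids forbidden pairs of arcs.

\subsection{Short certificates}

We use the weighted orbit-counting algorithm of Agol, Hass and Thurston~\cite{aht}. Its input is an interval of integers, a list of isometries between subintervals, and a weight function with values in $\mathbb{N}^d$ that is constant on each piece of a given partition into subintervals. It computes the total weights of the orbits, in compressed form, in time polynomial in the binary size of the input.

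\begin{lemma}\label{lem-aht}
Given $E$ and a length function $L$ written in binary, the set of parts of $L$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
List the cells consecutively, variable by variable. The edges of $\Gamma(L)$ lying in a given pair of opposite occurrences form a translation between two intervals of cells. Give each cell of $X$ the unit vector of $X$ as its weight. The orbits are the components, and their total weights are the parts.
\end{proof}

Put $\kappa=\lfloor4^{N/5}\rfloor$, and call a length function \emph{small} if no part of it has an entry above $\kappa$. A \emph{test} is a linear form on $\R^\X$ with integer coefficients of absolute value at most $B=N!\,\kappa^N$. The equations and inequalities defining $C^\circ$ are given by tests. Cramer's rule gives the following observation.
\begin{itemize}
\item[($*$)] Extend the distinct parts of a small strict length function to a basis of $\R^\X$ by adding unit vectors. Then each coordinate function for this basis is a positive multiple of a test.
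\end{itemize}

\begin{lemma}\label{lem-witness}
The equation $E$ is non-terminating if and only if some length function with entries at most $N\cdot N!\,B^N$ is not small.
\end{lemma}
\begin{proof}
If any length function is not small, then condition (d) fails. Conversely, suppose $E$ is non-terminating. By \eqref{eq-steps}, some strict length function $L$ is not small.

The real vectors on which every test has the same sign as on $L$ form the relative interior of a pointed cone defined by tests. By Cramer's rule, its extreme rays are spanned by integer vectors with entries at most $N!\,B^N$. The sum $P$ of a maximal linearly independent set of these vectors lies in the relative interior. So $P$ is a strict length function with entries at most $N\cdot N!\,B^N$.

Suppose $P$ were small, with principal solution $\theta$ and parts $L_a$. By ($*$), $L$ is, like $P$, a combination of the $L_a$ with positive coefficients. Write $mL=\sum_am_aL_a$ with positive integers $m$ and $m_a$. Choose words $g(a)$ of lengths $m_a$ with all letters distinct. Then $g\circ\theta$ is a solution with lengths $mL$ in which each letter labels at most $\kappa$ cells of any variable. So $mL$ is small. By Lemma~\ref{lem-parts}, $L$ is small too, a contradiction.
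\end{proof}

\subsection{A reduction from satisfiability}

Let $\Phi$ be a CNF formula with nonempty clauses $K_1,\dots,K_m$, where $m\ge2$. We first build a digraph whose arcs are partitioned into pairs $\{e,\bar e\}$. This is a variant of the forbidden-pairs construction of Gabow, Maheshwari and Osterweil~\cite{gmo}.

Take vertices $w_0,\dots,w_{m-1}$ and put $w_m=w_0$. For each literal occurrence in $K_j$, add a directed path from $w_{j-1}$ to $w_j$ with new interior vertices. The path has one arc for each occurrence of the complementary literal in $\Phi$, and one extra arc. For every two complementary occurrences, pair the two arcs that refer to each other. Pair each extra arc with a new arc between two new vertices. A simple directed cycle selects one literal from each clause. Hence $\Phi$ is satisfiable if and only if some simple directed cycle contains no pair.

Next we form a system of word equations. For each arc $e$ and each vertex $v$, it contains
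\begin{gather}
X_eQ_e=X_e'Q_{\bar e},\qquad Y_eQ_e=Y_e'Q_{\bar e},\label{eq-arc}\\
\Bigl(\prod_{e\text{ enters }v}X_e\Bigr)I_v=O_v\prod_{e\text{ leaves }v}Y_e,\label{eq-vertex}
\end{gather}
with the products taken in any fixed order. List these equations as $u_j=v_j$, and take new variables $Z_j$. Let $E_\Phi$ be the extended word equation with blocks $(Z_1,u_1),(Z_1,v_1),(Z_2,u_2),(Z_2,v_2),\dots$.

Since side 1 of each block is a single variable, this determines the boundary order. The cone $C$ consists of all nonnegative $L$ with $L(Z_j)=L(u_j)=L(v_j)$. Solutions with lengths in $C$ are just solutions of the system, extended by $Z_j=u_j$. To see that $E_\Phi$ is coherent, give all variables of \eqref{eq-arc} length $1$, and put $L(I_v)=1+\operatorname{outdeg}v$ and $L(O_v)=1+\operatorname{indeg}v$.

\begin{lemma}\label{lem-hard}
The equation $E_\Phi$ is terminating if and only if $\Phi$ is unsatisfiable.
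\end{lemma}
\begin{proof}
Declare one arc of each pair \emph{open}, and consider the length functions with $L(Q_e)\le L(Q_{\bar e})$ for all open $e$. Every length function is of this kind for some choice of open arcs. For such lengths, the four equations \eqref{eq-arc} for an open arc $e$ and its partner hold exactly when there is a word $W_e$ with
\[
Q_{\bar e}=W_eQ_e,\quad X_e=X_e'W_e,\quad Y_e=Y_e'W_e,\quad X_{\bar e}'=X_{\bar e}W_e,\quad Y_{\bar e}'=Y_{\bar e}W_e.
\]
Substituting into \eqref{eq-vertex} gives the \emph{reduced system}. Its variables are all $I_v,O_v$ and, for each open $e$, the variables $W_e,Q_e,X_e',Y_e',X_{\bar e},Y_{\bar e}$. The length functions $L$ under consideration correspond bijectively to the nonzero nonnegative integer solutions $\widehat L$ of its length equations. Solutions with lengths $L$ correspond to solutions with lengths $\widehat L$ that use the same letters. So $L$ is connected if and only if every solution of the reduced system with lengths $\widehat L$ uses only one letter.

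Suppose $\Phi$ is unsatisfiable. Then the open arcs contain no directed cycle. Form the position graph of the reduced system with lengths $\widehat L$, with one edge for each position of each equation. Direct each edge from its cell on the left side to its cell on the right side. Each variable occurs at most once on a left side and at most once on a right side, so each component is a directed path or cycle. Only the variables $W_e$ occur twice: on the right in the equation of the tail of $e$, and on the left in the equation of its head. Consecutive edges of a component therefore belong to consecutive vertices of a walk along open arcs. If the digraph has $\nu$ vertices, each component thus has at most $\nu+1$ cells. For connected $L$ there is only one component, so the entries of $\widehat L$ sum to at most $\nu+1$. Hence condition (e) holds.

Suppose $\Phi$ is satisfiable. Choose the open arcs to include a simple directed cycle, which necessarily passes through $w_0$. For $M\ge1$, give $W_e$ length $M$ for each $e$ on the cycle, give $I_{w_0}$ and $O_{w_0}$ length $1$, and give all other variables of the reduced system length $0$. The equations then say that the words $W_e$ on the cycle all equal one word $W$, and that $WI_{w_0}=O_{w_0}W$. This forces all letters to be equal. We obtain a different connected length function for every $M$, so (e) fails.
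\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-conp}]
The length function in Lemma~\ref{lem-witness} has polynomially many bits, and Lemma~\ref{lem-aht} checks in polynomial time that it is not small. So non-termination is in NP. It is NP-hard by Lemma~\ref{lem-hard}, since $E_\Phi$ can be built in polynomial time.
\end{proof}

\section{Staggered equations}

The reduction above uses many blocks. With a single block, one linear program suffices.

\begin{theorem}\label{thm-staggered}
A staggered coherent extended word equation is terminating if and only if it has a principal solution $\theta$ of full rank and $\varphi_\theta$ is positive on $C\setminus\{0\}$. The choice of $\theta$ does not matter, and the condition can be decided in polynomial time.
\end{theorem}

The theorem is clear for $(X,X)$, so we exclude that equation. Then no two distinct occurrences of a variable are tied. Indeed, their starts would be tied as well, so they would form a block.

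\begin{lemma}\label{lem-linear}
Suppose $E$ is staggered and $\theta$ is a principal solution of full rank. Then $\psi=\varphi_\theta$ on $C$, and $c(L)\ge\varphi_\theta(L)$ for every length function $L$.
\end{lemma}
\begin{proof}
The matrix $F$ is a single row. Its entry $F_X$ is the sum of $\pm t^{s_b}$ over the occurrences $b$ of $X$, with the sign given by the side. By the remark above, no terms cancel. In particular $F\ne0$, so $FJ=0$ forces $r<n$. As there is one block, $r=n-1$.

Let $\mu_X=\pm\det J_{\X\setminus\{X\}}$, with the cofactor signs that make the row $\mu$ satisfy $\mu J=0$. Then $F=\Delta\mu$ for some nonzero $\Delta$ in the fraction field of $R$. Since $J$ has a left inverse, the Cauchy--Binet formula gives $\sum_X\gamma_X\mu_X=1$ for some $\gamma_X\in R$. Hence $\Delta=\sum_X\gamma_XF_X\in R$.

For a nonzero row $f\in R^\X$, put
\[
\spr_Lf=\max_X\bigl(\hi_Lf_X+L(X)\bigr)-\min_X\lo_Lf_X.
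\]
Then \eqref{eq-psi} reads $\psi(L)=L(\X)-\spr_L\mu$. For $L\in C$ we have $\spr_LF=L(U_1)$, because no terms cancel. Since $R$ is a domain, $\lo_L$ and $\hi_L$ turn products into sums. Therefore, on $C$,
\[
\psi(L)=L(\X)-L(U_1)+\hi_L\Delta-\lo_L\Delta.
\]
The right side is convex in $L$, while $\psi$ is concave. So $\psi$ is affine on $C$. By Lemma~\ref{lem-psi}, it agrees with $\varphi_\theta$ on an $r$-dimensional subcone, and hence on all of $C$.

Now let $L$ be a length function. Encode an assignment of rational numbers to the cells by polynomials $f_X(z)$ of degree less than $L(X)$, where the coefficient of $z^q$ is the value of $(X,q)$. Specialize $t^h$ to $z^{h(L)}$. The coefficient of $z^p$ in $\sum_XF_Xf_X$ is the difference between the values at the two ends of the edge $p$. So the solution space of $\sum_XF_Xf_X=0$ has dimension $c(L)$. Since $\Delta\in R$, it contains the solution space of $\sum_X\mu_Xf_X=0$. Comparing coefficients, the latter equation imposes at most $\spr_L\mu$ linear conditions on $L(\X)$ unknowns. Thus $c(L)\ge L(\X)-\spr_L\mu=\varphi_\theta(L)$.
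\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-staggered}]
If $E$ is terminating, then a principal solution of full rank exists by Theorem~\ref{thm-main} and Lemma~\ref{lem-formula}. For any such $\theta$, Lemmas~\ref{lem-formula} and \ref{lem-linear} give $\varphi_\theta=c\ge1$ on length functions. These generate $C$, so $\varphi_\theta$ is positive on $C\setminus\{0\}$. Conversely, if some $\varphi_\theta$ is positive there, then $\{L\in C\mid\varphi_\theta(L)\le1\}$ is bounded. By Lemma~\ref{lem-linear}, this set contains every connected length function, so (e) holds.

For the algorithm, compute a basis $D_0,\dots,D_{r-1}$ of $V$ consisting of integer vectors, and find a strict length function $D_r$ by linear programming. Let $d$ be the largest absolute value of an entry of these vectors, and put
\[
M=1+nBd,\qquad L=\sum_{i=0}^rM^iD_i.
\]
On each $D_i$, a test takes an integer value of absolute value less than $M$. So its sign on $L$ is its sign on the last $D_i$ where it is nonzero, if there is one. Consequently $L$ is strict, and a test that vanishes on $L$ vanishes on $V$.

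Compute the parts of $L$ by Lemma~\ref{lem-aht}. If $L$ is not small, then $E$ is non-terminating by Theorem~\ref{thm-main}. Otherwise, apply ($*$). The coordinates belonging to the added unit vectors vanish on $L$, and hence on $V$. So the parts span $V$, and the principal solution $\theta$ of $L$ has full rank. We obtain $\varphi_\theta$ by solving the linear equations $\varphi_\theta(L_a)=1$. It remains to check that its minimum on the polytope $\{P\in C\mid P(\X)=1\}$ is positive. All numbers involved have polynomially many bits.
\end{proof}

\section{Future directions}

Theorem~\ref{thm-main} and Proposition~\ref{prop-sharp} determine the worst-case number of steps up to a polynomial factor, which remains to be found. Between Theorems~\ref{thm-conp} and \ref{thm-staggered} lies the question of whether termination can be decided in polynomial time for each fixed number of blocks. Finally, our results do not address the weak termination of \cite{pb}, in which the procedure never revisits an equation.

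\end{document}
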